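# A polynomial time algorithm to decompose random binary forms over the reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real rank of a binary form of degree $D$ is the least number of $D$-th powers of real linear forms of which it is a linear combination. Over the complex numbers, a minimal decomposition can be computed in softly linear time. Over the reals, the known algorithms have exponential complexity bounds, and every rank from $\lfloor D/2\rfloor+1$ to $D$ occurs on an open set.

We study the problem for Gaussian inputs, drawn from the Kostlan distribution or with independent standard tensor entries. We introduce a randomized algorithm that performs $(D/\varepsilon)^{O(1)}$ real operations, including univariate root finding. With probability at least $1-\varepsilon$, over the input and its own random choices, it returns a minimal real decomposition. The rank itself is obtained, with the same guarantee, in polynomial bit complexity.

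The analysis also determines the real rank of such a form: with high probability it is $D-\Theta(\sqrt{\log D})$, almost twice the complex rank. For a suitable constant $C$ and $C\sqrt{\log D}\le k\le (D+1)/2$, the probability that the rank is at most $D+1-k$ is $e^{-\Theta(k^2)}$.

## 1. Introduction

To decompose a symmetric tensor is to express it with as few symmetric tensors of rank one as possible. In the language of polynomials this is Waring's problem. The tensors that come from statistics and signal processing are usually real, and one often needs the summands to be real too. This requirement changes the problem already in dimension two.

**Binary form decomposition.** Throughout, $D\ge2$ and
$$f(x,y)=\sum_{i=0}^D\binom Di a_i\,x^iy^{D-i},\qquad a_i\in\mathbb R .$$
The *real rank* $\operatorname{rank}_{\mathbb R}(f)$ is the least $r$ such that
$$f=\sum_{j=1}^r\lambda_j(\alpha_jx+\beta_jy)^D,\qquad \lambda_j,\alpha_j,\beta_j\in\mathbb R. \tag{1}$$

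**Previous work.** Sylvester (1851) described the decompositions through the kernels of Hankel matrices. Bender, Faugère, Perret and Tsigaridas (2018) turned this description into an algorithm that computes a symbolic complex decomposition in softly linear time. They also explained why it fails over $\mathbb R$: the real rank may exceed the complex one, and one has to find a kernel polynomial whose roots are all real. That discussion is our starting point.

The generic complex rank is $\lfloor D/2\rfloor+1$. Comon and Ottaviani (2012) conjectured, and Blekherman (2015) proved, that every integer from this value to $D$ is the real rank on some nonempty open set. The forms of real rank $D$ were characterized by Causa and Re (2011) and Blekherman and Sinn (2016). Exact ranks are also known for special families, most recently harmonic and biharmonic forms (Huang, Tang, Ye and Zhu, 2026; Huang, Liu and Tang, 2026). These results do not say how likely each rank is. Rank probabilities have been studied for certain tensors of order three (Bergqvist and Forrester, 2011; Breiding, Eggleston and Rosana, 2024).

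The algorithms of Ansola, Díaz-Cano and Zurro (2017) and Brambilla and Staglianò (2018) decide whether the rank is at most $r$ by testing a semialgebraic set for emptiness. For generic $f$ this set lies in a space of dimension $2r-D$, so the general bounds are exponential when $r$ is near $D$. Riener and Schabert (2022) proved that, in a set of real-rooted polynomials cut out by $k$ linear equations, the local extreme points have at most $k$ distinct roots. We use their argument in Lemma 6.

**Formulation of the problem.** We call $f$ *Gaussian* if the $a_i$ are independent normal variables with means $\bar a_i$ and variances $\omega_i$, where either

- $\omega_i=\binom Di^{-1}$ for all $i$ (the rotation invariant, or Kostlan, model), or
- $\omega_i=1$ for all $i$ (white noise).

We put $\beta=1+(\sum_i\bar a_i^2/\omega_i)^{1/2}$. The main case is the *centered* one, where $\beta=1$. Nonzero means describe a fixed form observed with noise, as in the smoothed analysis of Spielman and Teng (2004).

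We look for an algorithm that, given $\varepsilon$, finds a minimal decomposition (1) with probability at least $1-\varepsilon$ in time polynomial in $D/\varepsilon$. This is the notion of a heuristic scheme in average-case complexity (Bogdanov and Trevisan, 2006).

**Main results.** We give such an algorithm for centered Gaussian forms, counting real arithmetic and univariate root finding (Theorem 18). With nonzero means, the cost acquires a factor $e^{O(\log^2\beta)}$. In the centered case we also compute the rank in polynomial bit complexity (Theorem 19). Any decomposition that the algorithm returns is exact. Its minimality holds with the stated probability but is not certified. We make no worst-case claim and do not optimize the exponents.

For centered Gaussian forms we prove that $D-\operatorname{rank}_{\mathbb R}(f)=\Theta(\sqrt{\log D})$ with high probability. We also determine the order of the logarithm of the tail probabilities beyond this range (Theorem 17). In particular, the real and complex ranks agree only with probability $e^{-\Theta(D^2)}$.

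Both results come from one estimate. Almost surely, the rank is at most $D+1-k$ exactly when a kernel polynomial of that degree has only real roots, of which $k$ are distinct and finite. Trying all multiplicities $m_1,\dots,m_k$ costs $D^{O(k)}$, which is not polynomial because $k$ grows with $D$. We show that given multiplicities occur with probability at most
$$D^{C}\beta^k e^{-ck^2}(m_1\cdots m_k)^{-3}$$
(Theorem 16). For $\beta=1$, we may therefore restrict to $k=O(\sqrt{\log D})$ and $m_1\cdots m_k\le D^{O(1)}$. This leaves polynomially many systems, each with a polynomial multihomogeneous Bézout number.

**Organization of the paper.** Section 2 collects the known results that we use. Section 3 presents the algorithm and its correctness. In Section 4 we prove the probability estimate and deduce the rank of a random form. We then bound the arithmetic and bit complexity.

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. $S_t$ is the space of real binary forms of degree $t$. A form is *split* if it is a nonzero product of real linear forms. We identify a linear form with its coefficient vector. For a symmetric $2\times2$ matrix $X$, we write $\|X\|$ for its Frobenius norm and $X^\circ$ for its traceless part.

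## 2. Preliminaries

### 2.1. Sylvester's theorem over the reals

**Definition 1.** For $h=\sum h_ix^iy^{D-i}$, let $\Lambda_f(h)=\sum a_ih_i$. A nonzero $Q\in S_r$ is a *kernel polynomial* of $f$ if $\Lambda_f(Qg)=0$ for all $g\in S_{D-r}$. Equivalently, its coefficient vector lies in the kernel of the Hankel matrix $(a_{i+j})_{0\le i\le D-r,\,0\le j\le r}$.

**Theorem 2** (Sylvester; see Reznick, 2013, Section 2)**.** *Let $1\le r\le D$ and let $Q=\prod_{j=1}^r(\beta_jx-\alpha_jy)$ be split and square-free. There are real $\lambda_j$ satisfying (1) if and only if $Q$ is a kernel polynomial of $f$.*

Some $\lambda_j$ may vanish. So $\operatorname{rank}_{\mathbb R}(f)\le r$ if and only if $f$ has a split square-free kernel polynomial of degree $r$. The real rank never exceeds $D$ (Comon and Ottaviani, 2012, Proposition 2.1).

### 2.2. Multihomogeneous systems

A solution of a square system is *nonsingular* if the Jacobian matrix is invertible there. We need the following special case of a general result.

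**Proposition 3** (Safey El Din and Schost, 2018, Proposition 5 and Corollary 2)**.** *Consider $k$ real polynomials in $\tau_1,\dots,\tau_k$, of degree at most $m_j\ge1$ in $\tau_j$. A randomized algorithm, with arithmetic cost polynomial in $k!\,m_1\cdots m_k$, computes with probability at least $7/8$ univariate polynomials $q,v_1,\dots,v_k$ such that the nonsingular complex solutions are the points $(v_j(t)/q'(t))_j$ with $q(t)=0$.*

*For integer coefficients, the same output is obtained with probability at least $1/2$, in bit complexity polynomial in $k!\,m_1\cdots m_k$ and the bitsize.*

### 2.3. The Kac–Rice formula

**Proposition 4** (Azaïs and Wschebor, 2009, Theorem 6.2 and Proposition 6.5)**.** *Let $G:U\to\mathbb R^k$ be a Gaussian field with smooth paths on an open set $U\subset\mathbb R^k$. Suppose that each $G(\theta)$ has identity covariance, and let $p_\theta$ be its density. The expected number of zeros of $G$ is*
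$$\int_U \mathbb E\big[\,|\det G'(\theta)|\ \big|\ G(\theta)=0\big]\,p_\theta(0)\,d\theta .$$

## 3. The Algorithm

Theorem 2 asks for a kernel polynomial with simple roots. We first search for one with very few distinct roots, and separate them afterwards.

**Definition 5.** A *pattern of length* $k\ge1$ is a sequence $m$ of integers $m_1\ge\dots\ge m_k\ge1$ such that $m_0:=D+1-k-\sum_{j\ge1} m_j\ge0$. Its *weight* is $\Pi(m)=m_1\cdots m_k$. Put
$$Q_{m,\tau}=y^{m_0}\prod_{j=1}^k(x-\tau_jy)^{m_j},\qquad F_m(\tau)=\big(\Lambda_f(Q_{m,\tau}\,x^iy^{k-1-i})\big)_{0\le i<k}.$$
The pattern is *solvable* for $f$ if $F_m=0$ has a nonsingular real solution.

Patterns exist only for $k\le(D+1)/2$. The entries of $F_m$ have degree at most $m_j$ in $\tau_j$.

> **Algorithm 1** (RealDecomp)
>
> **Input:** a real binary form $f$ of degree $D$ and an integer $K\ge1$.
>
> **Output:** a real decomposition of $f$, or "fail".
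>
> 1. For each pattern $m$ of length at most $K$ and weight at most $2^{K^2}$, run the algorithm of Proposition 3 on $F_m$, independently $K^2$ times. Among the real points obtained, keep those that are nonsingular solutions, as checked by substitution.
> 2. If nothing was kept, return "fail". Otherwise choose a kept pair $(m,\tau)$ of largest length $k$, and set $r=D+1-k$.
> 3. Compute a split square-free kernel polynomial $Q$ of degree $r$ (Lemma 7).
> 4. Factor $Q$, solve the linear system (1) for the $\lambda_j$, and return the decomposition.

### 3.1. Kernel polynomials with few distinct roots

**Lemma 6.** *The following holds for all $f$ outside a set of Lebesgue measure zero. If $1\le k\le D$ and $f$ has a split kernel polynomial of degree $D+1-k$, then some pattern of length $k$ is solvable.*

*Proof.* Let $y^{m_0}$ be the largest power of $y$ that divides a split kernel polynomial of this degree. Consider the set of those of the form $y^{m_0}\prod_i(x-t_iy)$. It is nonempty and closed. It is also bounded: otherwise, normalizing an unbounded sequence and passing to a limit would give a split kernel polynomial divisible by $y^{m_0+1}$.

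Choose $Q$ in this set with coefficient vector of largest Euclidean norm. Let $\tau_1,\dots,\tau_d$ be its distinct finite roots, and put $N=\prod_{j=1}^d(x-\tau_jy)$. Consider the linear map
$$yS_{d-1}\to\mathbb R^k,\qquad E\mapsto\big(\Lambda_f\big((Q/N)\,E\,x^iy^{k-1-i}\big)\big)_{0\le i<k}. \tag{2}$$
Suppose that $E\ne0$ lies in its kernel. For small $u$, the forms $N\pm uE$ are split, so both $Q\pm u(Q/N)E$ belong to our set. One of them has larger norm than $Q$, a contradiction. Thus (2) is injective and $d\le k$.

Fix $d<k$ and the multiplicities. The pairs $(\tau,f)$ for which the corresponding $Q$ is a kernel polynomial form a manifold of dimension $d+(D+1-k)<D+1$. After removing finitely many null sets of forms, we therefore have $d=k$.

The forms $-m_jyN/(x-\tau_jy)$ are a basis of $yS_{k-1}$, and (2) sends them to the columns $\partial F_m/\partial\tau_j$. Hence the Jacobian matrix is invertible. ∎

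### 3.2. Computing a square-free polynomial $Q$

**Lemma 7.** *Given a nonsingular real solution $\tau$ of $F_m=0$, where $m$ has length $k$, we can compute a split square-free kernel polynomial of degree $D+1-k$ in $D^{O(1)}$ arithmetic operations and comparisons.*

*Proof.* The $\tau_j$ are distinct, since otherwise two columns of the Jacobian matrix would be proportional. Let $I_n=\{i-(n+1)/2:1\le i\le n\}$ and
$$Q_\delta=\prod_{u\in I_{m_0}}(y-u\delta x)\ \prod_{j=1}^k\ \prod_{u\in I_{m_j}}\big(x-(\tau_j+u\delta)y\big).$$
This is even in $\delta$, so $Q_\delta=Q_{m,\tau}+O(\delta^2)$. Write $Q_\delta=P_\delta N_\delta$, where $N_\delta$ contains one factor for each $j=1,\dots,k$.

The map (2), with $P_\delta$ in place of $Q/N$, is invertible at $\delta=0$. So for small $\delta$ there is a unique $E_\delta\in yS_{k-1}$ such that $P_\delta(N_\delta+E_\delta)$ is a kernel polynomial, and $E_\delta=O(\delta^2)$. As $N_0$ has simple real roots, the roots of $N_\delta+E_\delta$ are real and within $O(\delta^2)$ of those of $N_\delta$. The roots of $Q_\delta$ near each $\tau_j$ are $\delta$ apart. Therefore $P_\delta(N_\delta+E_\delta)$ is split and square-free for all small $\delta>0$.

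It remains to choose $\delta$. Let $d(\delta)$ be the determinant of the linear system. Multiply it by the discriminant of $d(\delta)P_\delta(N_\delta+E_\delta)$. The result is a nonzero polynomial in $\delta$ of degree $D^{O(1)}$, which we compute by interpolation. Cauchy's bound gives $\delta_0>0$ such that it has no root in $(0,\delta_0]$. The number of real roots of our kernel polynomial is constant on this interval, so $\delta=\delta_0$ works. ∎

### 3.3. Correctness of Algorithm 1

Theorem 2 and Lemmas 6 and 7 give the following statement.

**Corollary 8.** *Every decomposition returned by Algorithm 1 is a real decomposition of $f$. For almost every $f$ and all $1\le k\le D$, the following are equivalent:*

1. *$\operatorname{rank}_{\mathbb R}(f)\le D+1-k$;*
2. *$f$ has a split kernel polynomial of degree $D+1-k$;*
3. *some pattern of length $k$ is solvable.*

*For such $f$, the output is minimal whenever step 1 finds a solvable pattern of the largest possible length.*

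**Example.** Let $f=12y^4-72x^2y^2-13x^4$, so that $a=(12,0,-12,0,-13)$. For the pattern $(1,1)$ the equations are $\tau_1\tau_2=1$ and $\tau_1+\tau_2=0$, with no real solution. For the pattern $(2,1)$ they are
$$2\tau_1+\tau_2=\tau_1^2\tau_2,\qquad 12(\tau_1^2+2\tau_1\tau_2)=-13,$$
and $(1/2,-4/3)$ is a nonsingular solution. Separating the double root with $\delta=1$ and $P_\delta=x-y$ gives, up to a scalar, $Q=(x-y)(24x^2+25xy-y^2)$. The $3\times3$ Hankel matrix is invertible, so the real rank is $3$. ◊

## 4. Complexity

We must show that long patterns and heavy patterns are rarely solvable. The Kac–Rice formula bounds this probability by an integral with two factors. One measures how fast the space of multiples of $Q_{m,\tau}$ moves with each root. The other measures how independent the evaluations at the $k$ roots are. We bound the first in Lemma 12 and the second in Lemmas 14 and 15.

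### 4.1. Norms attached to a split form

For a split form $R$, put
$$\|g\|_R^2=\int_{\mathbb C^2}|R(v)g(v)|^2e^{-|v|^2}\,dv .$$
We allow any rational $g$ for which $Rg$ is a form.

#### 4.1.1. A change of coordinates

**Definition 9.** Let $\varphi(u)=ue^{1-u}$. A *standard density* with parameter $\kappa\ge1$ is a function
$$W(v)=e^{-\kappa|v|^2}\prod_{j=1}^d\varphi\big(|\ell_j(v)|^2\big)$$
on $\mathbb C^2$, where the $\ell_j$ are real linear forms of length one, possibly repeated.

The next lemma is a regularized version of the radial isotropic position of Barthe (1998) and Forster (2002).

**Lemma 10.** *Let $R=q_1\cdots q_d$ be split and $\kappa\ge1$. There is a positive definite matrix $\Gamma$ such that*
$$\kappa\Gamma^{-1}+\sum_j\frac{q_jq_j^{\mathsf T}}{q_j^{\mathsf T}\Gamma q_j}=I. \tag{3}$$
*Put $T=\Gamma^{1/2}$ and $\ell_j=Tq_j/|Tq_j|$, and let $W$ be the resulting standard density. Then $\Gamma=\kappa I+\sum_j\ell_j\ell_j^{\mathsf T}$, and $\|g\|_R^2$ equals $\int|g\circ T|^2W$ up to a positive factor independent of $g$.*

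*Proof.* The function $\kappa\log\det\Gamma+\sum_j\log(q_j^{\mathsf T}\Gamma q_j)-\operatorname{tr}\Gamma$ tends to $-\infty$ at the boundary of the positive definite cone and at infinity. At a maximum, its gradient gives (3). Multiplying (3) by $T$ on both sides gives the formula for $\Gamma$. Thus $|Tv|^2=\kappa|v|^2+\sum_j|\ell_j(v)|^2$, and we substitute $Tv$ for $v$ in the integral. ∎

We will integrate in the variable $M=\operatorname{Re}(vv^*)$, a real positive semidefinite matrix with eigenvalues $\lambda_+\ge\lambda_-$. Lebesgue measure on $\mathbb C^2$ pushes forward to a constant times $(\det M)^{-1/2}dM$, as in the Wishart distribution with two degrees of freedom. For a real linear form $\ell$ and $v=(x,y)$,
$$|v|^2=\operatorname{tr}M,\qquad|\ell(v)|^2=\ell^{\mathsf T}M\ell,\qquad|x^2+y^2|^2=2\|M^\circ\|^2 .$$
Factoring $g\in S_t$ into real linear and quadratic forms shows that $|g(v)|^2$ is a polynomial of degree $t$ in $M$.

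The function $\varphi$ increases on $[0,1]$ and decreases afterwards. Hence **each factor $\varphi(\ell_j^{\mathsf T}M\ell_j)$ is nonincreasing along every ray that starts at $M=I$**. This is how we use the reality of the roots.

#### 4.1.2. Removing one root

**Lemma 11.** *Let $p$ be a polynomial of degree at most $d\ge1$, nonnegative on $[0,1]$. Let $b\ge0$ and $\chi(u)=\sqrt{(1+bu)/(1-u)}$. Then*
$$\int_0^1p\,e^{-bu}\chi\,du\le Cd^4\int_0^1p\,e^{-bu}\chi^{-1}\,du .$$

*Proof.* Let $a=\min(1,10d/b)$, and let $\mu$ be the maximum of $pe^{-bu}$ on $[0,a]$. This interval contributes at most $C\sqrt d\,a\mu$ to the left side.

If $a<1$, then $p\le e^d\mu$ on $[0,d/b]$. Chebyshev's growth bound gives
$$p(u)\le(4ebu/d)^d\mu\le e^{bu/2}\mu\qquad(u\ge a).$$
So $[a,1]$ contributes at most $C\mu\int_0^1e^{-bu/4}(1-u)^{-1/2}du\le C\mu/b\le Ca\mu$.

For the right side, the Taylor polynomial of degree $20d$ of $e^t$ lies between $e^t/2$ and $e^t$ on $[0,10d]$. Taking $t=b(a-u)$, we get a polynomial of degree at most $21d$ between $pe^{-bu}/2$ and $pe^{-bu}$ on $[0,a]$. By Markov's inequality for derivatives, it is at least $\mu/4$ on a subinterval of length $ca/d^2$. On the left half of this subinterval, $1-u\ge1-u/a\ge c/d^2$, so $\chi\le Cd^{3/2}$. The integral on the right is therefore at least $ca\mu d^{-7/2}$. ∎

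**Lemma 12.** *Let $W$ be a standard density with $\kappa=1$. For every $g\in S_{k-1}$,*
$$\int|g|^2\frac{|v|^2}{|\ell_1(v)|^2}\,W\le Ck^4\int|g|^2\,W .$$

*Proof.* Let $B=I+\ell_1\ell_1^{\mathsf T}$ and $\Psi(M)=\prod_{j\ge2}\varphi(\ell_j^{\mathsf T}M\ell_j)$. We have to compare the integrals of $\operatorname{tr}M$ and of $\ell_1^{\mathsf T}M\ell_1$ against
$$|g|^2\,e^{-\operatorname{tr}(BM)}\,\Psi(M)\,(\det M)^{-1/2}\,dM .$$
Use polar coordinates centered at $I$. On each ray $\Psi$ is nonincreasing, so it is a positive mixture of indicator functions of initial segments. Infinite segments are increasing limits of finite ones. It thus suffices to compare the integrals without $\Psi$ on a segment $M=(1-u)I+uM'$, $0\le u\le1$, where $M'$ is positive semidefinite. The polar Jacobian contributes a factor $u^2$.

Put $b=\operatorname{tr}(BM')$, which is at least the largest eigenvalue of $M'$. On the segment,
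$$\operatorname{tr}(BM)=3(1-u)+bu,\qquad\lambda_+\le1+bu,\qquad\lambda_-\ge1-u .$$
Consequently $\operatorname{tr}M/\sqrt{\det M}\le2\chi$ and $\ell_1^{\mathsf T}M\ell_1/\sqrt{\det M}\ge\chi^{-1}$. Apply Lemma 11 to $p=u^2|g|^2$, which has degree at most $k+1$. ∎

#### 4.1.3. An approximately orthogonal basis

Given a standard density, define a Euclidean norm on symmetric matrices, and a number $\rho\in(0,1]$, by
$$\nu(X)^2=\|X\|^2+\frac1\kappa\sum_{j=1}^d(\ell_j^{\mathsf T}X\ell_j)^2,\qquad\rho=\max\{\|X^\circ\|:\nu(X)\le1\}.$$
Let $Z$ be the volume of the ellipsoid $\{\nu\le1\}$, and put $|g|_W^2=Z^{-1}\int|g|^2W$.

Write $z=x+\mathrm iy$ and $w=x-\mathrm iy$. Every $g\in S_t$ is $\sum_i g_iz^iw^{t-i}$ with $g_{t-i}=\overline{g_i}$. Set
$$[g]=\max_i|g_i|\,\rho^{\min(i,t-i)} .$$

**Lemma 13.** *If $t\le\kappa$ and $g\in S_t$, then $C^{-\kappa}[g]\le|g|_W\le C^\kappa[g]$. Moreover, evaluation at any real unit vector has norm at least $C^{-\kappa}\rho^{-\lfloor t/2\rfloor}$ on $(S_t,|\cdot|_W)$.*

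*Proof.* Write $M=I+X$ and $\nu=\nu(X)$.

*A volume estimate.* We claim that, for $L\ge1$, the set of $v$ with $\nu\le L$ has measure at most $CL^3Z$. The corresponding matrices $M$ form a convex set that contains $I$ and has volume at most $L^3Z$. At a fraction $u$ of the way from $I$ to its boundary, $\lambda_-\ge1-u$. Where $\lambda_+\ge1/2$, this gives $(\det M)^{-1/2}\le\sqrt2(1-u)^{-1/2}$, and polar integration proves the claim for this part.

The part where $\lambda_+<1/2$ has measure at most $C$. If it is nonempty, then $L^2\ge(1+d/\kappa)/4$. Since $\nu(X)^2\le(1+d/\kappa)\|X\|^2$ for all $X$, the ellipsoid then contains a ball of radius $1/(2L)$. So $L^3Z\ge c$, and the claim follows.

*Upper bound.* We use $\log\varphi(1+u)\le-u^2/(2+2|u|)$, together with $|\ell_j^{\mathsf T}X\ell_j|\le\|X\|$ and $\operatorname{tr}M\ge\|X\|-2$. They give
$$-\frac{\log W}{\kappa}\ \ge\ \|X\|-2+\frac{\nu^2-\|X\|^2}{2+2\|X\|}\ \ge\ \frac{\nu^2}{2+2\nu}-2\ \ge\ \frac{\nu-5}2 .$$
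Also $|zw|=\sqrt2\|X^\circ\|\le\sqrt2\rho\nu$ and $|z|^2+|w|^2=2\operatorname{tr}M\le4(1+\nu)$. Hence $|g|^2\le C^\kappa[g]^2(1+\nu)^\kappa$. Summing over the shells $L-1\le\nu\le L$,
$$|g|_W^2\le C^\kappa[g]^2\sum_{L\ge1}L^3\big((1+L)e^{(6-L)/2}\big)^\kappa\le C^\kappa[g]^2 .$$

*Lower bound.* On the ellipsoid $\nu\le1/2$, the matrix $M$ is positive definite and $1\le\operatorname{tr}M\le3$. There $W\ge e^{-4\kappa}$, because $\log\varphi(1+u)\ge-u^2$ for $|u|\le1/2$. Let $\mu$ be the maximum of $|g|$ on this ellipsoid. By Markov's inequality on a ball, the mean of the polynomial $|g|^2$ on the ellipsoid is at least $C^{-t}\mu^2$. So $|g|_W\ge C^{-\kappa}\mu$. This settles $t=0$, and we assume $t\ge1$.

Choose $X_*$ with $\nu(X_*)=1$ and $\|X_*^\circ\|=\rho$. For $M=I+uX_*$, $0\le u\le1/2$, choose a corresponding $v$ with $|z|\le|w|$, conjugating $v$ if necessary. Then $1\le|w|^2\le6$ and $|zw|=\sqrt2u\rho$. So $|z/w|$ takes every value in $[0,\rho/10]$.

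We obtain points $\xi_0,\dots,\xi_t$ with $|\xi_j|=j/(10t)$ at which $|\sum_ig_i\rho^i\xi^i|\le\mu$. Since $|\xi_j-\xi_l|\ge|j-l|/(10t)$, Lagrange interpolation gives $|g_i|\rho^i\le C^t\mu$ for all $i$. As $|g_i|=|g_{t-i}|$, we conclude that $[g]\le C^t\mu$.

*Evaluation.* For a real unit vector $e$, take $g=(zw)^{\lfloor t/2\rfloor}$, multiplied by $e_1x+e_2y$ if $t$ is odd. Then $g(e)=1$ and $[g]\le\rho^{\lfloor t/2\rfloor}$. ∎

### 4.2. Evaluations at real points

Let $R$ be split, and let $b_1,\dots,b_k$ be an orthonormal basis of $(S_{k-1},\|\cdot\|_R)$. For nonzero real vectors $e_1,\dots,e_k$, let $\mathrm{ev}_j$ denote evaluation at $e_j$, and put
$$\Delta=\frac{|\det(b_i(e_j))|}{\prod_j\|\mathrm{ev}_j\|}\le1 .$$
This number does not depend on the basis. It is unchanged if we rescale the norm or the $e_j$, or change coordinates in both. By Lemma 10 we may compute it with a norm $|\cdot|_W$ and unit vectors $e_j$, and we are free to choose $\kappa$.

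**Lemma 14.** *For every split $R$ and all real $e_1,\dots,e_k$, we have $\Delta\le Ce^{-ck^2}$.*

*Proof.* Fix a small constant $\eta>0$. Since $\Delta\le1$, we may assume that $k$ is large. Let $n=\lfloor(1-\eta)(k-1)/3\rfloor$ and $t=k-1-3n$. Then $t\ge\eta(k-1)$, $t\ge4$ and $t/n\le8\eta$. Apply Lemma 10 with $\kappa=t+3n/2$ to obtain $W$.

Let $H$ be the product of the three unit linear forms with angles $0,\pi/3,2\pi/3$. These satisfy $\sum|\ell(v)|^2=\frac32|v|^2$. Therefore
$$W'=e^{3n}|H|^{2n}W$$
is a standard density with parameter $t$. The three forms also satisfy $\sum(\ell^{\mathsf T}X\ell)^2\ge\frac34\|X^\circ\|^2$. So the number $\rho$ attached to $W'$ obeys $\rho^2\le4t/(3n)\le11\eta$.

Rescale the norm on $S_{k-1}$ so that $H^ng$ has norm $|g|_{W'}$ for $g\in S_t$. By Lemma 13,
$$\|\mathrm{ev}_j\|\ge|H(e_j)|^nC^{-t}\rho^{-\lfloor t/2\rfloor}.$$
Let $U$ consist of the forms $H^ng$ with $g_i=0$ whenever $\min(i,t-i)>t/4$. Its real dimension is $2\lfloor t/4\rfloor+2\ge t/2$. At a real unit vector $|z|=|w|=1$, so Lemma 13 also gives
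$$\|\mathrm{ev}_j|_U\|\le|H(e_j)|^nC^t\rho^{-t/4}\le(C\rho^{1/8})^t\,\|\mathrm{ev}_j\| .$$
Choose $\eta$ so that $C\rho^{1/8}\le e^{-1}$, and take an orthonormal basis that extends one of $U$. The matrix $(b_i(e_j)/\|\mathrm{ev}_j\|)$ has entries bounded by $1$, and by $e^{-t}$ in at least $t/2$ rows. Hadamard's inequality gives $\Delta\le k^{k/2}e^{-t^2/2}$. ∎

For a pattern $m$ of length $k$, define
$$A(m)=\max\big(\{0\}\cup\{j^2\log(m_j/k):4\le j\le k\}\big).$$

**Lemma 15.** *Suppose that each $e_j$ is a root of $R$ of multiplicity at least $m_j$. Then $\Delta\le Ce^{-ck^2-cA(m)}$.*

*Proof.* Apply Lemma 10 with $\kappa=k$, and put $h=\lfloor(k-1)/2\rfloor$. Number the linear forms so that $\ell_j$ vanishes at $e_j$ for $j\le k$, and let $\psi_j$ be the angle of $\ell_j$.

By Lemma 13, the coefficient of $z^iw^{k-1-i}$ in a form of norm one is at most $C^k\rho^{-\min(i,k-1-i)}$ in modulus. Moreover $\|\mathrm{ev}_j\|\ge C^{-k}\rho^{-h}$. Factor $(b_i(e_j))$ as a coefficient matrix times a Vandermonde matrix. Since $kh-\sum_{i=0}^{k-1}\min(i,k-1-i)=h(h+1)$, we get
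$$\Delta\le C^{k^2}\rho^{h(h+1)}\prod_{i<l}|\sin(\psi_i-\psi_l)| . \tag{4}$$

Fix $j\ge4$ with $m_j\ge k$, and take $X_*$ as in the proof of Lemma 13. For suitable real $a,\gamma$,
$$\ell_i^{\mathsf T}X_*\ell_i=a+\frac\rho{\sqrt2}\cos(2\psi_i-\gamma).$$
For $i\le j$, the form $\ell_i$ occurs at least $m_j$ times in $W$, up to sign. As $\nu(X_*)=1$, this quantity is at most $\sqrt{k/m_j}$ in modulus. The first $j$ cosines thus lie in an interval of length $C\rho^{-1}\sqrt{k/m_j}$.

Select $\lceil j/2\rceil$ of these indices whose angles $2\psi_i-\gamma$ lie, modulo $2\pi$, all in $[0,\pi]$ or all in $[-\pi,0]$. The function $\arccos$ is Hölder continuous with exponent $1/2$. So any two selected indices satisfy
$$|\sin(\psi_i-\psi_l)|\le C\rho^{-1/2}(k/m_j)^{1/4}.$$
The number of such pairs lies between $j^2/16$ and $h(h+1)/2$. The power of $\rho$ in (4) therefore absorbs the negative powers, and $\Delta\le C^{k^2}(k/m_j)^{j^2/64}$.

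We have shown that $\Delta\le C^{k^2}e^{-A(m)/64}$. Raise this bound to a small fixed power $\sigma$, raise the bound of Lemma 14 to the power $1-\sigma$, and multiply. ∎

### 4.3. The probability that a pattern is solvable

**Theorem 16.** *Let $f$ be Gaussian and let $m$ be a pattern of length $k$. Then*
$$\mathbb P(m\text{ is solvable})\le D^C\beta^k\,e^{-ck^2}\,\Pi(m)^{-3}.$$

*Proof.* We prove the bound, uniformly in the integer $n\ge0$, for the variances
$$\omega_i=\frac{(n+i)!\,(n+D-i)!}{n!\,(n+D)!}.$$
The Kostlan model is $n=0$. White noise is the limit in total variation as $n\to\infty$.

Equip $S_D$ with the norm $\|h\|^2=\sum\omega_ih_i^2$. Its inner product is the covariance of $\Lambda_f$, and $|\mathbb E\Lambda_f(h)|\le(\beta-1)\|h\|$. This norm is proportional to $\|\cdot\|_{(xy)^n}$.

*The field.* For $\theta\in(0,\pi)^k$ put
$$q_j=x\sin\theta_j-y\cos\theta_j,\qquad\dot q_j=x\cos\theta_j+y\sin\theta_j,\qquad e_j=(\cos\theta_j,\sin\theta_j).$$
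Let $Q=y^{m_0}\prod_j q_j^{m_j}$, $V=QS_{k-1}$ and $R=(xy)^nQ$. By Gram–Schmidt, choose $b_i\in S_{k-1}$, smooth in $\theta$, such that the $Qb_i$ are an orthonormal basis of $V$. We measure $\mathrm{ev}_j$ with respect to the norm $g\mapsto\|Qg\|$, which is proportional to $\|g\|_R$.

The field $G(\theta)=(\Lambda_f(Qb_i))_i$ has identity covariance, so $p_\theta(0)\le1$. If $m$ is solvable, then $G$ has a zero, given by $\cot\theta_j=\tau_j$.

*The Jacobian.* Let $u_j$ be the orthogonal projection of $Q\dot q_j^{\,k}/q_j$ onto $V^\perp$. The form $b_i-b_i(e_j)\dot q_j^{\,k-1}$ is divisible by $q_j$. When $G(\theta)=0$, the functional $\Lambda_f$ vanishes on $V$, and hence
$$\frac{\partial G_i}{\partial\theta_j}=m_j\Lambda_f(Qb_i\dot q_j/q_j)=m_j\,b_i(e_j)\,\Lambda_f(u_j).$$
The vector $(\Lambda_f(u_j))_j$ is independent of $G(\theta)$. Its $j$-th entry has $L^k$ norm at most $\beta\sqrt k\,\|u_j\|$. By Hölder's inequality,
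$$\mathbb E\big[\,|\det G'|\ \big|\ G=0\big]\le(\beta\sqrt k)^k\,\Pi(m)\,\Delta\,\prod_j\|\mathrm{ev}_j\|\,\|u_j\| . \tag{5}$$

*The last product.* Apply Lemma 10 to $R$ with $\kappa=1$. For the resulting $\Gamma=T^2$, put
$$P_\Gamma(\theta_j)=\frac{\sqrt{\det\Gamma}}{q_j^{\mathsf T}\Gamma q_j}.$$
Let $\ell_j=Tq_j/|Tq_j|$, and let $\ell_j^\perp$ be a unit form orthogonal to it. Then $(\dot q_j/q_j)\circ T=s\pm P_\Gamma(\theta_j)\,\ell_j^\perp/\ell_j$ for a real constant $s$.

Choose $b\in S_{k-1}$ with $\|Qb\|=1$ and $b(e_j)=\|\mathrm{ev}_j\|$. Lemma 12 gives
$$\|\mathrm{ev}_j\|\,\|u_j\|=\operatorname{dist}(Qb\dot q_j/q_j,\,V)\le\|Qb\,(\dot q_j/q_j-s)\|\le Ck^2P_\Gamma(\theta_j). \tag{6}$$

*Integration.* For a fixed positive definite $\Gamma$, we have $\int_0^\pi P_\Gamma=\pi$. Our $\Gamma$ depends on $\theta$, so we compare it with finitely many fixed matrices.

Let $r=\deg Q$. Lemma 10 gives $\operatorname{tr}\Gamma=2n+r+2$. The trace of (3) gives
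$$2\ \ge\ \operatorname{tr}\Gamma^{-1}+\frac n{\Gamma_{11}}+\frac n{\Gamma_{22}}\ \ge\ \operatorname{tr}\Gamma^{-1}+\frac{4n}{\operatorname{tr}\Gamma}.$$
So $\operatorname{tr}\Gamma\cdot\operatorname{tr}\Gamma^{-1}\le2D+4$. Scale $\Gamma$ to have least eigenvalue $1$, which does not change $P_\Gamma$, and round its entries to multiples of $1/4$. The result $\Gamma'$ belongs to a fixed set of at most $CD^3$ positive definite matrices, and $P_\Gamma\le2P_{\Gamma'}$. Hence
$$\int\prod_jP_{\Gamma(\theta)}(\theta_j)\,d\theta\le CD^3(2\pi)^k .$$
Combining this with Proposition 4, (5), (6) and Lemma 15,
$$\mathbb P(m\text{ is solvable})\le CD^3(Ck^3\beta)^k\,\Pi(m)\,e^{-ck^2-cA(m)} . \tag{7}$$

*The weight.* For any integer $J\ge4$, we have $m_j\le D$ when $j\le J$, and $\log m_j\le\log k+A(m)/j^2$ when $j>J$. Thus
$$\log\Pi(m)\le J\log D+k\log k+A(m)/J .$$
Fix $J\ge4/c$, with $c$ as in (7). Then $e^{-cA(m)}\le D^{4J}k^{4k}\Pi(m)^{-4}$. Substitute this in (7). The factors $(Ck)^{Ck}$ are absorbed by halving $c$ and enlarging $C$. ∎

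We will sum this bound using
$$\sum_{m\text{ of length }k}\Pi(m)^{-2}\le(\pi^2/6)^k\le2^k. \tag{8}$$

### 4.4. The real rank of a random form

**Theorem 17.** *Let $f$ be Gaussian and $1\le k\le D$. Then*
$$\mathbb P\big(\operatorname{rank}_{\mathbb R}(f)\le D+1-k\big)\le D^C\beta^ke^{-ck^2}.$$
*If $f$ is centered and $D$ is large enough, then:*

1. *with probability at least $1-1/D$,*
$$c\sqrt{\log D}\le D-\operatorname{rank}_{\mathbb R}(f)\le C\sqrt{\log D}\,;$$
2. *for $C\sqrt{\log D}\le k\le(D+1)/2$,*
$$e^{-Ck^2}\le\mathbb P\big(\operatorname{rank}_{\mathbb R}(f)\le D+1-k\big)\le e^{-ck^2}.$$

*Proof.* The first bound follows from Corollary 8, Theorem 16 and (8). It implies the upper bounds in both items. For the lower bounds, let $f$ be centered, and consider a block of coefficients $a_p,\dots,a_{p+2k-1}$.

Suppose that $(a_{p+i+j})_{0\le i,j<k}$ is positive definite. The functional $L(x^i)=a_{p+i}$ is then positive on nonzero nonnegative polynomials of degree at most $2k-2$. There is a monic $N$ of degree $k$ with $L(Nx^i)=0$ for $i<k$. If $N=N_0N_1$ with $N_0$ a positive quadratic, then $L(NN_1)$ would be both zero and positive. So all roots of $N$ are real.

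After homogenizing $N$, the form $x^py^{D+1-p-2k}N$ is a split kernel polynomial of degree $D+1-k$. By Corollary 8, the rank is then almost surely at most $D+1-k$.

We claim that a block is positive definite with probability at least $e^{-Ck^2}$. For white noise, put $\xi_i=a_{p+i}$. In the Kostlan model, put
$$\xi_i=\binom Dp^{1/2}\Big(\frac{D-p}{p+2k-1}\Big)^{i/2}a_{p+i},$$
which does not affect positive definiteness. For $i<2k$, we then have
$$\operatorname{Var}\xi_i=\prod_{l=1}^i\frac{p+l}{p+2k-1}\ \prod_{l=1}^i\frac{D-p}{D-p-l+1}.$$
The first product lies in $[e^{-2k},1]$ and the second in $[1,e^{2k}]$. So in both models the standard deviations lie in $[e^{-k},e^k]$.

The $k\times k$ Hilbert matrix has least eigenvalue at least $e^{-Ck}$. Hence $(\xi_{i+j})$ is positive definite if
$$\Big|\xi_i-\frac{e^{-k}}{i+1}\Big|\le e^{-C'k}\qquad(0\le i\le2k-2),$$
for a large constant $C'$. These conditions are independent, and each has probability at least $e^{-Ck}$. This proves the claim and item 2.

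Finally, there are $\lfloor(D+1)/(2k)\rfloor$ disjoint blocks, and they are independent. The probability that none is positive definite is at most $\exp\big(-\lfloor(D+1)/(2k)\rfloor e^{-Ck^2}\big)$. For $k=\lfloor c\sqrt{\log D}\rfloor$, with $c$ small and $D$ large, this is below $1/(2D)$. Item 1 follows. ∎

For example, if $a_i=\sum_{j=1}^r\lambda_j\tau_j^i$ with real parameters, then $\operatorname{rank}_{\mathbb R}(f)\le r$. So, with high probability, interpolating $D+1$ equally spaced samples of a signal in white noise takes at least $D-O(\sqrt{\log D}+\log\beta)$ real exponentials.

### 4.5. Arithmetic complexity

We count arithmetic operations and comparisons in $\mathbb R$. We also allow extraction of the real roots of a univariate polynomial, at a cost polynomial in its degree. Some such operation is needed to write down the terms of (1).

**Theorem 18.** *There is an absolute constant $C_0$ with the following property. Let $f$ be Gaussian, let $0<\varepsilon<1/2$, and put*
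$$K=\big\lceil C_0\big(\sqrt{\log(D/\varepsilon)}+\log\beta\big)\big\rceil .$$
*With probability at least $1-\varepsilon$, over $f$ and the random choices, Algorithm 1 returns a minimal real decomposition of $f$. It always stops after $(D/\varepsilon)^{O(1)}e^{O(\log^2\beta)}$ operations. For centered $f$, this is $(D/\varepsilon)^{O(1)}$.*

*Proof.* By Corollary 8, up to a null event, the algorithm succeeds unless one of three things happens. For $C_0$ large, each has probability at most $\varepsilon/3$.

- *Some pattern of length greater than $K$ is solvable.* By Theorem 17, this has probability at most $D^C\beta^Ke^{-cK^2}$, and $\beta^K\le e^{K^2/C_0}$.
- *Some pattern of length at most $K$ and weight greater than $2^{K^2}$ is solvable.* By Theorem 16 and (8), this has probability at most $2^{-K^2}D^C\beta^K\sum_k2^ke^{-ck^2}$.
- *The solver fails in all $K^2$ runs on a fixed longest solvable pattern among those examined.* This has probability at most $8^{-K^2}$.

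We turn to the cost. By (8), step 1 examines at most $2^{2K^2+K+1}$ patterns, and a recursive enumeration lists them in $2^{O(K^2)}$ operations. Each entry of $F_m$ has at most $2^k\Pi(m)$ monomials, whose coefficients come from the binomial formula. Moreover $k!\,\Pi(m)\le2^{2K^2}$. By Proposition 3, step 1 costs $D^{O(1)}2^{O(K^2)}$.

Steps 3 and 4 cost $D^{O(1)}$ by Lemma 7 and linear algebra. Since $K^2=O(\log(D/\varepsilon)+\log^2\beta)$, the bound follows. ∎

### 4.6. Bit complexity

**Theorem 19.** *Let $f$ be centered Gaussian and $0<\varepsilon<1/2$. Let $\tilde f$ be obtained by truncating each $a_i$ after $L\ge C(D\log D+\log(1/\varepsilon))$ binary places. There is a randomized algorithm that reads $\tilde f$, runs in bit complexity polynomial in the size of $\tilde f$ and in $1/\varepsilon$, and with probability at least $1-\varepsilon$ returns an integer equal to both $\operatorname{rank}_{\mathbb R}(f)$ and $\operatorname{rank}_{\mathbb R}(\tilde f)$.*

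*Proof.* Consider the sets $\{\operatorname{rank}_{\mathbb R}\le r\}$ for $r\le D$, and the sets $\{m\text{ is solvable}\}$ for all patterns $m$. There are $2^{O(D)}$ of them. Each is a projection of a real algebraic set in $O(D)$ variables, defined by equations of degree $D^{O(1)}$. For nonsingularity, we add a variable equal to the inverse of the Jacobian determinant. By Milnor (1964), each of these sets meets any line in at most $D^{O(D)}$ intervals or points.

Truncate the coefficients one at a time. When we truncate $a_i$, membership in a given set can change only if $a_i$ is within $2^{-L}$ of one of $D^{O(D)}$ endpoints. These depend only on the other coefficients, which are independent of $a_i$. The density of $a_i$ is at most $2^{D/2}$. So, except with probability $D^{O(D)}2^{-L}\le\varepsilon/2$, the forms $f$ and $\tilde f$ have the same rank and the same solvable patterns.

Run steps 1 and 2 of Algorithm 1 on $\tilde f$, with the value of $K$ for $\varepsilon/2$, and return $r$. We clear denominators and use the integer version of Proposition 3. Its failure probability after $K^2$ runs is at most $2^{-K^2}$, which still suffices for the proof of Theorem 18.

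No root extraction is needed. We substitute the parametrization into $F_m$ and its Jacobian determinant. Univariate gcds and Sturm's theorem then decide whether it contains a real nonsingular solution. All degrees and bitsizes are polynomial in $D/\varepsilon$ and the size of $\tilde f$. ∎
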